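\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\dd{\,\mathrm{d}}
\def\mi{\mathrm{i}}

\begin{document}

\title{\bf\large The Leading Component of the Omnibus Test of Uniformity\\ on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Edelmann--Richards statistic for testing uniformity on the Stiefel manifold $V_{d,p}$ is a weighted sum of infinitely many components. The weights are eigenvalues of the kernel $\exp(2\tr(\Lambda x'y))$. This article determines which component carries the largest weight. For $p<d$ and every positive definite $\Lambda$, it is a linear component, of Rayleigh type. For $p=d$ the only other possibility is the determinant, and both possibilities occur. The same comparison holds for every smooth function of $\tr(\Lambda x'y)$ with positive derivative. Consequently, for $p<d$ and $\Lambda=\lambda I_p$, the omnibus test is locally Bahadur optimal against all matrix Fisher alternatives, whatever the value of $\lambda$. We also prove that the largest weight of degree $k$ exceeds all weights of higher degree if $k\le d-p$ or $d\ge 3p$, and that this fails for large $\lambda$ if $2(d-p)<k<p$.
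\end{abstract}

\section{Introduction}\label{sec:intro}

An omnibus goodness-of-fit test detects every fixed alternative eventually, but it does not treat all alternatives alike. A quadratic test statistic splits into orthogonal components, each weighted by an eigenvalue of an integral operator. The largest eigenvalue governs the small p-values of the test, and its eigenfunctions are the departures from the null hypothesis to which the test is most sensitive.

For tests of uniformity on compact manifolds, this decomposition goes back to Gin\'e \cite{gine}. In some constructions the weights are prescribed, so that their order is known from the outset \cite{jupp,sepehri}. Edelmann and Richards \cite{ER} recently derived from characteristic functions a test on the Stiefel manifold $V_{d,p}$ in which the kernel, $\exp(2\tr(\Lambda x'y))$, is prescribed instead. For $\Lambda=\lambda I_p$ and $\lambda\to0$, their rescaled statistic tends to the Rayleigh statistic \cite{mardia}. On the hypersphere, where the test was also studied in \cite{FG}, more is true: the weights are Bessel functions that decrease with the degree \cite[Theorem 5.1]{ER}, so the Rayleigh statistic is the leading component for every $\lambda$.

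In this article, we ask whether the Rayleigh component keeps its lead on a general Stiefel manifold when $\Lambda$ is not small. We have not found this question in the literature. The closest result known to us is that of Hwang, Neeman, Parekh, Thompson and Wright \cite[Section 4]{hwang}, who showed that linear functions are extremal for all monotone kernels on the hypersphere. Their proof uses Gegenbauer polynomials, and so depends on the fact that each representation of $O(d)$ occurs at most once there. M\'eliot \cite{meliot} computed the eigenvalues for geodesic balls in compact Lie groups and discussed which representation gives the spectral gap, without obtaining a universal rule. The question also resembles Aldous' spectral gap problem \cite{CLR}. Its answer is not forced by symmetry; for Kac's walk on $SO(d)$, $d\ge3$, the gap is not attained by linear functions \cite{maslen}.

We prove that the leading component is linear for all $p<d$ and all $\Lambda$. On $V_{d,d}=O(d)$, exactly one function can overtake the linear ones, namely the determinant. The proof does not compute the spectrum. It compares the derivatives of a function before and after smoothing, in the spirit of \cite{BE}, through an inequality that is exact for linear functions and needs only the monotonicity of the kernel. As a consequence, we identify the alternatives against which the test is locally Bahadur optimal. We also show that the ordering by degree extends to all degrees if $d\ge3p$, but can fail if $2d<3p-1$.

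Section~\ref{sec:comp} introduces the components, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:bah} treats Bahadur efficiency, with special cases in Section~\ref{sec:special}. Higher degrees are the subject of Section~\ref{sec:higher}, and Section~\ref{sec:disc} describes what is left open. All proofs are in the Supplementary Material that follows it.

\paragraph{Notation.} Throughout, $d\ge2$, $1\le p\le d$, and $V_{d,p}=\{x\in\R^{d\times p}:x'x=I_p\}$, with uniform distribution $\eta$. Integrals over $O(d)$ are taken with respect to Haar probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $M^{\otimes k}$ for a Kronecker power. The matrix $\Lambda$ is positive definite. After multiplying the data on the right by an orthogonal matrix, we may and do assume that
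$$
\Lambda=\diag(\lambda_1,\ldots,\lambda_p),\qquad \lambda_1\ge\cdots\ge\lambda_p>0 .
$$

\section{The components of the test statistic}\label{sec:comp}

For a random sample $X_1,\ldots,X_n$ on $V_{d,p}$, the test of \cite[Section 4.3]{ER} rejects uniformity for large values of
$$
E_n=\frac1{n^2}\sum_{j,l=1}^n\exp(2\tr(\Lambda X_j'X_l))-\mu_0,\qquad \mu_0={}_0F_1(\tfrac12d;\Lambda^2).
$$
For a continuous real function $\phi$ on $[-\tr\Lambda,\tr\Lambda]$, define the compact self-adjoint operator
$$
(Kh)(x)=\int_{V_{d,p}}\phi(\tr(\Lambda x'y))\,h(y)\dd\eta(y)
$$
on $L^2(\eta)$. The statistic $E_n$ corresponds to $\phi(t)=e^{2t}$, which we call the \emph{Gaussian case}. In that case $K$ is positive definite and $K1=\mu_0$.

Let $\cP_k$ be the space of restrictions to $V_{d,p}$ of polynomials of degree at most $k$, and let $\cH_k$ be the orthogonal complement of $\cP_{k-1}$ in $\cP_k$. Then $L^2(\eta)=\bigoplus_{k\ge0}\cH_k$, and $\cH_1$ consists of the linear functions $\tr(A'x)$.

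\begin{proposition}\label{prop:basic}
The operator $K$ maps each $\cH_k$ into itself. The entries of the $i$th column of $x$ are eigenfunctions with eigenvalue
$$
m_i=\int_{V_{d,p}}\phi\Big(\sum_{j=1}^p\lambda_jy_{jj}\Big)\,y_{ii}\dd\eta(y).
$$
If $p=d$, then $\det x$ lies in $\cH_d$ and is an eigenfunction with eigenvalue
$$
m_{\det}=\int_{V_{d,d}}\phi(\tr(\Lambda y))\det y\dd\eta(y).
$$
\end{proposition}

In the Gaussian case, $m_i=\frac12\,\partial\mu_0/\partial\lambda_i$. Let $\nu_1\ge\nu_2\ge\cdots$ then denote the eigenvalues of $K$ on the orthogonal complement of the constants, with orthonormal eigenfunctions $\psi_j$. By Mercer's theorem,
\begin{equation}\label{eq:mercer}
nE_n=\sum_{j=1}^\infty\nu_j\Big(n^{-1/2}\sum_{l=1}^n\psi_j(X_l)\Big)^2 .
\end{equation}
The terms of degree one add up to $nd\sum_im_i|\bar Xe_i|^2$, where $\bar X$ is the sample mean. For $\Lambda=\lambda I_p$, this is $m_1$ times the Rayleigh statistic $nd\tr(\bar X'\bar X)$.

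\section{The largest eigenvalue}\label{sec:main}

Our main result holds for all $d$, $p$ and $\Lambda$.

\begin{theorem}\label{th:main}
Assume that $\phi$ is continuously differentiable and $\phi'>0$.
\begin{enumerate}
\item[(i)] We have $m_1\ge\cdots\ge m_p>0$, and $m_i=m_j$ if and only if $\lambda_i=\lambda_j$.
\item[(ii)] Let $Kh=\mu h$, where $h\ne0$ is orthogonal to the constants, to the linear functions and, if $p=d$, to the determinant. Then $|\mu|<m_1$.
\end{enumerate}
\end{theorem}

In the Gaussian case it follows that
\begin{equation}\label{eq:nu1}
\nu_1=\begin{cases}m_1,&p<d,\\ \max\{m_1,m_{\det}\},&p=d.\end{cases}
\end{equation}
Together with the limit theorem \cite[Theorem 2.2]{ER}, this gives the leading term of the null distribution.

\begin{corollary}
Let $p<d$, and let $r$ be the multiplicity of $\lambda_1$ as an eigenvalue of $\Lambda$. Under uniformity,
$$
nE_n\stackrel{\mathrm d}{\longrightarrow}m_1\sum_{j=1}^{dr}Z_j^2+\sum_{j>dr}\nu_jZ_j^2,
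$$
where the $Z_j$ are independent standard normal variables and $\nu_{dr+1}<m_1$.
\end{corollary}

Smoothness is needed only for the strict inequalities.

\begin{remark}\label{rem:monotone}
For any nondecreasing $\phi:[-\tr\Lambda,\tr\Lambda]\to\R$, the norm of $K$ on the orthogonal complement of the constants (and of the determinant, if $p=d$) equals $m_1$. For example, if $p<d$, linear functions attain the spectral gap of the random walk on $V_{d,p}$ whose steps are uniform on Frobenius balls of any given radius.
\end{remark}

The proof of Theorem~\ref{th:main} rests on a simple symmetry. Reversing one rotation angle of an orthogonal matrix $R$ preserves both Haar measure and the diagonal of $R$, and hence it preserves the kernel. The same operation can be applied to $DR$, for any diagonal sign matrix $D$. Each $D$ yields an inequality. We then average over signs that form a Markov chain with correlations $\lambda_j/\lambda_i$, $i<j$, which produces the exact constant $m_1$.

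\section{Local Bahadur efficiency}\label{sec:bah}

In this section and the next we consider the Gaussian case. Let $P_\theta$ be a family of alternatives such that
\begin{itemize}
\item[(C.1)] $\mathrm dP_\theta/\mathrm d\eta=1+\theta s+o(\theta)$ uniformly as $\theta\to0$, where the score $s$ is continuous and not identically zero.
\end{itemize}
Let $G_n(t)$ be the null probability that $E_n\ge t$, so that $G_n(E_n)$ is the p-value. Write $\KL(P)$ for the Kullback--Leibler divergence of $P$ from $\eta$. We say that the test has \emph{local Bahadur efficiency} $e$ if, almost surely under $P_\theta$, the lower and upper limits of $-n^{-1}\log G_n(E_n)$ lie between two nonrandom quantities of the form $(e+o(1))\KL(P_\theta)$, $\theta\to0$. No test can have $e>1$ \cite{bahadur}, and a test with $e=1$ is called \emph{locally optimal}.

\begin{theorem}\label{th:bah}
Under (C.1), the test based on $E_n$ has local Bahadur efficiency
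\begin{equation}\label{eq:eff}
e(s)=\frac{\langle s,Ks\rangle}{\nu_1\|s\|^2},
\end{equation}
with $\nu_1$ given by \eqref{eq:nu1}. If $p<d$, the test is locally optimal if and only if $s(x)=\tr(A'x)$ for a matrix $A$ with $A\Lambda=\lambda_1A$.
\end{theorem}

A formula of the form \eqref{eq:eff} is known for degenerate V-statistics in general \cite{NP}, and we include a short proof for completeness. What is new is the identification of $\nu_1$ and of its eigenspace.

\section{Special cases}\label{sec:special}

\subsection{Matrix Fisher alternatives}

\begin{corollary}\label{cor:fisher}
Let $p<d$, and let $P_\theta$ have density proportional to $\exp(\theta\tr(A'x))$, where $A\neq0$. Then
$$
e=\frac{\sum_im_i|Ae_i|^2}{m_1\sum_i|Ae_i|^2}.
$$
The test is locally optimal against every such family if and only if $\Lambda=\lambda I_p$ for some $\lambda>0$.
\end{corollary}

Thus, for scalar $\Lambda$, consistency against all alternatives costs no local Bahadur efficiency relative to the Rayleigh test, however large $\lambda$ is.

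\subsection{Matrix Bingham alternatives}

\begin{corollary}\label{cor:bingham}
Let $p<d$ and $\Lambda=\lambda I_p$. Let $P_\theta$ have density proportional to $\exp(\theta\tr(x'Bx))$, where $B\ne0$ is symmetric with trace zero. Then
$$
e=\frac{\mu_0}{m_1}-\frac d{2\lambda}<1 .
$$
\end{corollary}

On $V_{3,2}$, Euler angles give $\mu_0=(4\lambda)^{-1}\int_0^{4\lambda}I_0(t)\dd t$ and $m_1=(I_0(4\lambda)-\mu_0)/(4\lambda)$, where $I_0$ is the modified Bessel function. The values $\lambda=1$ and $\lambda=4$, used for the comet data in \cite{ER}, give efficiencies of about $0.25$ and $0.73$. Against matrix Fisher alternatives both have efficiency one.

\subsection{The orthogonal group}

\begin{corollary}\label{cor:group}
Let $p=d$ and $\Lambda=t\Lambda_0$, with $\Lambda_0$ fixed. For all sufficiently small $t>0$ we have $m_{\det}<m_1$, and local optimality is characterized as in Theorem~\ref{th:bah}. For all sufficiently large $t$ we have $m_{\det}>m_1$, and the test is locally optimal if and only if $s$ is a multiple of the determinant.
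\end{corollary}

\section{The components of higher degree}\label{sec:higher}

For $k\ge1$, let $\mu_k$ be the largest absolute value of an eigenvalue of $K$ on $\cH_k$. For $p=1$ in the Gaussian case, these are the decreasing weights of \cite[Theorem 5.1]{ER}. In general, each of the $d-p$ dimensions not occupied by the frame secures one step of the ordering.

\begin{theorem}\label{th:k}
Let $1\le k\le d-p$, and assume that $\phi$ has a continuous positive $k$th derivative. Let $b(y)\in\R^{p^k}$ be the Kronecker product of rows $p+1,\ldots,p+k$ of $y$, written as a column, and put
$$
\Sigma_k=\int_{V_{d,p}}\phi^{(k)}\Big(\sum_j\lambda_jy_{jj}\Big)\,b(y)b(y)'\dd\eta(y).
$$
Apart from multiplicities, the eigenvalues of $K$ on $\cH_k$ are those of $\Lambda^{\otimes k}\Sigma_k$. Moreover, $\mu_l<\mu_k$ for all $l>k$.
\end{theorem}

In the Gaussian case, $2p$ unoccupied dimensions suffice for all degrees.

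\begin{theorem}\label{th:all}
In the Gaussian case, if $d\ge3p$, then $\mu_1>\mu_2>\mu_3>\cdots$ for every $\Lambda$.
\end{theorem}

The bounds $k\le d-p$ and $d\ge3p$ are of the right order, as the next result shows.

\begin{proposition}\label{prop:fail}
In the Gaussian case with $\Lambda=\lambda I_p$, for $1\le k\le p$,
$$
\frac{\mu_k}{\mu_0}=1-\frac{k(2d-p-k)}{8\lambda}+o(\lambda^{-1}),\qquad\lambda\to\infty .
$$
Hence, if $2(d-p)<k<p$, then $\mu_k<\mu_p$ for large $\lambda$. In particular, the sequence $(\mu_k)$ fails to decrease for large $\lambda$ whenever $2d<3p-1$.
\end{proposition}

For example, $\mu_3<\mu_4$ on $V_{5,4}\simeq SO(5)$ when $\lambda$ is large.

\section{Discussion and outlook}\label{sec:disc}

On a connected Stiefel manifold, no choice of $\Lambda$ moves the largest weight of $E_n$ away from the linear functions. A nonscalar $\Lambda$ only selects among the columns of the frame. Bahadur efficiency concerns vanishing significance levels, so our results do not assert that the power at a fixed level equals that of the Rayleigh test. The simulations in \cite{ER} show a loss at level $0.05$ as $\lambda$ grows.

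Two points remain unresolved. For $p\ge2$ and $(3p-1)/2\le d<3p$, we do not know whether the whole sequence $(\mu_k)$ always decreases in the Gaussian case. For $p=d$, we have not shown that $m_1$ and $m_{\det}$ cross only once along a ray $t\Lambda_0$.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Preliminaries}

Let $x_0=(e_1,\ldots,e_p)\in V_{d,p}$. We identify a function $h$ on $V_{d,p}$ with the function $H(g)=h(gx_0)$ on $O(d)$, which is right invariant under the stabilizer $O(d-p)$ of $x_0$. Put $\lambda_j=0$ for $j>p$, and $u(R)=\sum_j\lambda_jR_{jj}$. With the unitary operators $(\rho(R)H)(g)=H(gR)$, we have
\begin{equation}\label{eq:conv}
KH=\int\phi(u(R))\,\rho(R)H\dd R .
\end{equation}
For a unit vector $r$, let $\sigma_r=I_d-2rr'$, and write $\sigma_j=\sigma_{e_j}$. The function $u$ is invariant under transposition and under conjugation by each $\sigma_j$.

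For a skew-symmetric matrix $X$, let $\partial_XH=\frac{\mathrm d}{\mathrm dt}\rho(e^{tX})H|_{t=0}$. Put $X_{ij}=e_je_i'-e_ie_j'$ and $\partial_{ij}=\partial_{X_{ij}}$. By invariance of Haar measure, for continuously differentiable $\psi$,
\begin{equation}\label{eq:parts}
\partial_{ij}\int\psi(R)\rho(R)H\dd R=\int\frac{\mathrm d}{\mathrm dt}\psi(e^{-tX_{ij}}R)\Big|_{t=0}\,\rho(R)H\dd R .
\end{equation}
In particular,
\begin{equation}\label{eq:first}
\partial_{ij}KH=\int\phi'(u(R))\,(\lambda_iR_{ji}-\lambda_jR_{ij})\,\rho(R)H\dd R .
\end{equation}

Let $Y=na'-an'$, with $a$ and $n$ orthonormal, so that $e^{tY}$ is a plane rotation through the angle $t$. For every polynomial $H$,
\begin{equation}\label{eq:sine}
\tfrac12\|H-\rho(e^{2\theta Y})H\|\le|\sin\theta|\,\|\partial_YH\| .
\end{equation}
Indeed, decompose $H=\sum_{m\in\mathbb Z}H_m$ orthogonally, with $\rho(e^{tY})H_m=e^{\mi mt}H_m$. The squares of the two sides are $\sum_m\sin^2(m\theta)\|H_m\|^2$ and $\sum_mm^2\sin^2\theta\,\|H_m\|^2$, and $|\sin m\theta|\le|m\sin\theta|$.

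Finally, a function on $V_{d,p}$ that is odd in each of $k$ given rows is orthogonal to $\cP_{k-1}$, since every monomial of degree less than $k$ omits one of these rows.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $h\in\cP_k$. By \eqref{eq:conv}, $KH$ is a polynomial of degree at most $k$ in $g=(x,z)$. On $O(d)$ it is unchanged by averaging over $z\mapsto zU$, $U\in O(d-p)$. By the first fundamental theorem of invariant theory \cite{weyl}, the average is a polynomial in $x$ and $zz'$. Since $zz'=I_d-xx'$, we obtain $Kh\in\cP_k$. Self-adjointness then gives $K\cH_k\subset\cH_k$.

Conjugation by the $\sigma_j$ shows that $\int\phi(u(R))R\dd R$ is diagonal, which proves the assertion about the columns. The determinant is multiplicative and is odd in each of the $d$ rows, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For $Q\in O(d)$, write $S=S(Q)=\frac12(Q-Q')=\sum_{i<j}S_{ji}X_{ij}$.

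\begin{lemma}\label{lem:flip}
Let $\omega$ be a positive continuous function on $O(d)$ that depends only on the diagonal entries, and let $H$ be a real polynomial on $O(d)$. For $i<j$, put
$$
c_{ij}=\int\omega(Q)S_{ji}^2\dd Q,\qquad w_{ij}=\int\omega(Q)S_{ji}\,\rho(Q)H\dd Q .
$$
Then
\begin{equation}\label{eq:flip}
\sum_{i<j}\frac{\|w_{ij}\|^2}{c_{ij}}\le\sum_{i<j}c_{ij}\|\partial_{ij}H\|^2 .
\end{equation}
The inequality is strict if $H$ is orthogonal to the linear functions on $O(d)$ and is not locally constant.
\end{lemma}

\begin{proof}
For almost every $Q$, the nonreal eigenvalues $e^{\pm\mi\theta_a}$ are simple. Label them so that $0<\theta_1<\theta_2<\cdots<\pi$. On the $a$th invariant plane, $Q$ acts as $e^{\theta_aY_a}$, with $Y_a$ as in \eqref{eq:sine}. Put $S_a=\sin\theta_a\,Y_a$, so that $S=\sum_aS_a$, and define
$$
\tau_aQ=Qe^{-2\theta_aY_a}=Q-2S_a .
$$
If $Q$ has fewer than $a$ such planes, put $S_a=0$ and $\tau_aQ=Q$.

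The involution $\tau_a$ reverses $S_a$ and fixes $S_b$ for $b\ne a$. It preserves the diagonal of $Q$, and hence $\omega$. It also preserves Haar measure. Indeed, $\tau_a$ commutes with conjugation and $\tau_aQ$ is conjugate to $Q$ in $O(d)$, so that for bounded measurable $f$,
$$
\int f(\tau_aQ)\dd Q=\iint f(g(\tau_aQ)g')\dd g\dd Q=\iint f(gQg')\dd g\dd Q=\int f(Q)\dd Q .
$$
Consequently, every linear map $T$ from skew-symmetric matrices to $L^2(O(d))$ satisfies
\begin{equation}\label{eq:pyth}
\sum_a\int\omega\,\|T(S_a)\|^2\dd Q=\int\omega\,\|T(S)\|^2\dd Q=\sum_{i<j}c_{ij}\|T(X_{ij})\|^2 .
\end{equation}
The cross terms vanish in the first equality by applying $\tau_a$, and in the second by conjugating with a suitable $\sigma_j$.

Let $N$ be the left side of \eqref{eq:flip}. Define $T$ by $T(X_{ij})=w_{ij}/c_{ij}$, and put $\delta_a=\frac12(\rho(Q)-\rho(\tau_aQ))H$. Using $\tau_a$ once more,
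$$
\sum_a\int\omega\,\langle T(S_a),\delta_a\rangle\dd Q=\int\omega\,\langle T(S),\rho(Q)H\rangle\dd Q=N .
$$
For this $T$, the quantity \eqref{eq:pyth} also equals $N$. By \eqref{eq:sine}, $\|\delta_a\|\le\|\partial_{S_a}H\|$. Expanding a square, and then applying \eqref{eq:pyth} to the map $X\mapsto\partial_XH$, we obtain
$$
N+\sum_a\int\omega\,\|\delta_a-T(S_a)\|^2\dd Q=\sum_a\int\omega\,\|\delta_a\|^2\dd Q\le\sum_{i<j}c_{ij}\|\partial_{ij}H\|^2 .
$$
This proves \eqref{eq:flip}.

If equality holds, then $\delta_a=T(S_a)$ almost everywhere; that is, $\rho(Q)H-T(S(Q))$ is invariant under every $\tau_a$. The composition of all the $\tau_a$ is transposition. By continuity,
$$
H(gQ)-H(gQ')=T(Q-Q')(g)\qquad\text{for all }g,Q .
$$
The right side is linear in $Q$. If $H$ is orthogonal to the linear functions, then so is the left side as a function of $Q$, and both sides vanish. Taking $Q=e^{tX}$ and differentiating gives $\partial_XH=0$ for every $X$, so $H$ is locally constant.
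\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $i\ne j$ and $s=\pm1$, put
$$
\xi^s_{ij}=\tfrac12(R_{ji}-sR_{ij}),\qquad c^s_{ij}=\int\phi'(u)\,(\xi^s_{ij})^2\dd R,\qquad w^s_{ij}=\int\phi'(u)\,\xi^s_{ij}\,\rho(R)H\dd R .
$$
Then $c^s_{ij}=c^s_{ji}>0$, and \eqref{eq:first} becomes
\begin{equation}\label{eq:split}
\partial_{ij}KH=\sum_{s=\pm1}(\lambda_i+s\lambda_j)\,w^s_{ij}.
\end{equation}
For $i\le p$, apply this to $H(g)=g_{ji}$ and evaluate at $g=I_d$. We have $R_{ji}=\xi^+_{ij}+\xi^-_{ij}$, and $\int\phi'(u)\xi^+_{ij}\xi^-_{ij}\dd R=0$ by transposition. Therefore
\begin{equation}\label{eq:mi}
m_i=\sum_{s=\pm1}(\lambda_i+s\lambda_j)\,c^s_{ij}.
\end{equation}

(i) By \eqref{eq:mi}, $m_i-m_j=2(\lambda_i-\lambda_j)c^-_{ij}$ for distinct $i,j\le p$. The substitution $R\mapsto\sigma_iR$ gives $2m_i=\int[\phi(u)-\phi(u-2\lambda_iR_{ii})]R_{ii}\dd R>0$.

(ii) By Proposition~\ref{prop:basic}, we may replace $h$ by a nonzero projection onto some $\cH_k$, so that $H$ is a polynomial. It is orthogonal to all linear functions on $O(d)$: to those of the first $p$ columns by assumption, and to the others by right invariance under $O(d-p)$. It is not locally constant, because a locally constant function on $V_{d,p}$ is constant if $p<d$, and is a combination of $1$ and $\det$ if $p=d$.

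Let $D=\diag(\epsilon_1,\ldots,\epsilon_d)$ with $\epsilon_i=\pm1$, and apply Lemma~\ref{lem:flip} with $\omega(Q)=\phi'(u(DQ))$. Under the substitution $Q=DR$ we have $S_{ji}=\epsilon_j\xi^s_{ij}$, where $s=\epsilon_i\epsilon_j$. Hence $c_{ij}=c^s_{ij}$ and $w_{ij}=\epsilon_j\rho(D)w^s_{ij}$. For $p<i<j$, the terms on the right of \eqref{eq:flip} vanish and those on the left may be dropped. Thus
\begin{equation}\label{eq:signs}
\sum_{i\le p,\ j>i}\bigg(\frac{\|w^{\epsilon_i\epsilon_j}_{ij}\|^2}{c^{\epsilon_i\epsilon_j}_{ij}}-c^{\epsilon_i\epsilon_j}_{ij}\|\partial_{ij}H\|^2\bigg)<0 .
\end{equation}

Now choose the signs at random. Let $\epsilon_1=1$, and let the products $\epsilon_i\epsilon_{i+1}$ be independent, with mean $\lambda_{i+1}/\lambda_i\in[0,1]$ if $i\le p$ and mean $0$ otherwise. For $i\le p$ and $j>i$ we then have $\E(\epsilon_i\epsilon_j)=\lambda_j/\lambda_i$, so $\epsilon_i\epsilon_j$ equals $s$ with probability $(\lambda_i+s\lambda_j)/(2\lambda_i)$. Taking expectations in \eqref{eq:signs} and using \eqref{eq:mi},
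$$
\sum_{i\le p,\ j>i}\frac1{\lambda_i}\bigg(\sum_s(\lambda_i+s\lambda_j)\frac{\|w^s_{ij}\|^2}{c^s_{ij}}-m_i\|\partial_{ij}H\|^2\bigg)<0 .
$$
The numbers $\lambda_i+s\lambda_j$ are nonnegative for $i<j$. Hence \eqref{eq:split}, \eqref{eq:mi} and the Cauchy--Schwarz inequality give
$$
\mu^2\|\partial_{ij}H\|^2\le m_i\sum_s(\lambda_i+s\lambda_j)\frac{\|w^s_{ij}\|^2}{c^s_{ij}} .
$$
Combining the last two displays,
$$
\sum_{i\le p,\ j>i}\frac{\mu^2-m_i^2}{\lambda_im_i}\,\|\partial_{ij}H\|^2<0 .
$$
Therefore $|\mu|<m_i\le m_1$ for some $i$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:monotone}]
Take finite sets increasing to a dense set that contains the endpoints and the jumps of $\phi$. Interpolate $\phi$ linearly on the $n$th set, mollify to within $1/n$, and add $t/n$. This gives a bounded sequence of smooth functions with positive derivative that converges to $\phi$ pointwise. By dominated convergence, the operators converge in Hilbert--Schmidt norm and the values $m_1$ converge. The assertion follows from Theorem~\ref{th:main}.
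\end{proof}

\subsection{Proofs for Sections~\ref{sec:bah} and~\ref{sec:special}}

\begin{proof}[Proof of Theorem~\ref{th:bah}]
For a distribution $P$ on $V_{d,p}$, put $q_j=\int\psi_j\dd P$ and
$$
\cE(P)=\iint\big(e^{2\tr(\Lambda x'y)}-\mu_0\big)\dd P(x)\dd P(y)=\sum_j\nu_jq_j^2 .
$$
This functional is weakly continuous and vanishes only at $\eta$, and $E_n$ is its value at the empirical distribution. By Sanov's theorem \cite{DZ}, the lower and upper limits of $-n^{-1}\log G_n(t)$ lie between
$$
J_-(t)=\inf\{\KL(P):\cE(P)\ge t\}\quad\text{and}\quad J_+(t)=\inf\{\KL(P):\cE(P)>t\}.
$$
We claim that $J_\pm(t)\sim t/(2\nu_1)$ as $t\downarrow0$. The upper bound follows from the densities $1+z\psi_1$, for which $\cE=\nu_1z^2$ and $\KL\sim z^2/2$.

For the lower bound, let $\cE(P)\ge t$ and put $f=\cE(P)^{-1/2}\sum_j\nu_jq_j\psi_j$. Then $\int f\dd\eta=0$, $\|f\|^2\le\nu_1$ and $\int f\dd P\ge\sqrt t$. Also $f^2\le\sum_j\nu_j\psi_j^2\le C^2$, where $C=e^{\tr\Lambda}$. With $z=\sqrt t/\nu_1$, the entropy inequality gives
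$$
\KL(P)\ge z\int f\dd P-\log\int e^{zf}\dd\eta\ge z\sqrt t-\tfrac12z^2\nu_1e^{zC}=\frac t{\nu_1}\big(1-\tfrac12e^{zC}\big),
$$
which proves the claim.

Under $P_\theta$ we have $E_n\to\cE(P_\theta)$ almost surely. As $G_n$ is monotone, for small $\theta\ne0$ the lower and upper limits of $-n^{-1}\log G_n(E_n)$ lie between $J_-((1-|\theta|)\cE(P_\theta))$ and $J_+((1+|\theta|)\cE(P_\theta))$. Since $\cE(P_\theta)\sim\theta^2\langle s,Ks\rangle$ and $\KL(P_\theta)\sim\theta^2\|s\|^2/2$, we obtain \eqref{eq:eff}. The score has mean zero, so $e(s)=1$ exactly when $Ks=\nu_1s$. Theorem~\ref{th:main} identifies this eigenspace.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fisher}--\ref{cor:group}]
Corollary~\ref{cor:fisher} follows from \eqref{eq:eff} with $s=\tr(A'x)$ and from Theorem~\ref{th:main}(i).

For Corollary~\ref{cor:bingham}, invariance under $O(p)\times O(d-p)$ shows that
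$$
\int e^{2\lambda\tr(x'y)}yy'\dd\eta(y)=\alpha xx'+\beta I_d
$$
for constants $\alpha,\beta$. So $s=\tr(x'Bx)$ is an eigenfunction with eigenvalue $\alpha$. Applying \eqref{eq:first} with $j=d$ to $H(g)=g_{di}$ gives $m_1=2\lambda\int e^{2u}R_{di}^2\dd R$ for each $i\le p$, whence $\beta=pm_1/(2\lambda)$. Taking traces gives $p\alpha+d\beta=p\mu_0$, so $\alpha=\mu_0-dm_1/(2\lambda)$. By Theorem~\ref{th:main}(ii), $\alpha<m_1$.

For Corollary~\ref{cor:group}, let $u_0(R)=\tr(\Lambda_0R)$. As $t\to0$, the eigenvalue $m_1$ is of exact order $t$, while $m_{\det}=O(t^d)$ because $\det\in\cH_d$. For large $t$, compare
$$
\mu_0-m_1=\int e^{2tu_0}(1-R_{11})\dd R,\qquad \mu_0-m_{\det}=2\int_{\det R=-1}e^{2tu_0}\dd R .
$$
The first has exponential growth rate $2\tr\Lambda_0$. The second has a smaller rate, since $u_0$ attains its maximum only at $I_d$. Now apply \eqref{eq:eff} and Theorem~\ref{th:main}.
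\end{proof}

\subsection{Proof of Theorem~\ref{th:k}}

Fix $1\le k\le d-p$. Write $h_g(y)=h(gy)$, and let $\Pi$ be the orthogonal projection onto the functions that are odd in each of the rows $p+1,\ldots,p+k$. Both operations preserve every $\cH_l$. Let $\nabla H$ be the $\R^{p^k}$-valued function with entries
$$
\partial_{i_k,p+k}\cdots\partial_{i_1,p+1}H,\qquad 1\le i_1,\ldots,i_k\le p .
$$

\begin{lemma}\label{lem:refl}
For every polynomial $h$ and every $y\in V_{d,p}$,
$$
\int(\Pi h_g)(y)^2\dd g\le\int\big(b(y)'\nabla H(g)\big)^2\dd g .
$$
\end{lemma}

\begin{proof}
Write $y=Rx_0$, $r_j=R'e_{p+j}$ and $\pi_j=\frac12(1-\rho(\sigma_{r_j}))$. The $r_j$ are orthonormal, and $(\Pi h_g)(y)=(\pi_1\cdots\pi_kH)(gR)$. The projection $b_j$ of $r_j$ onto $U_0=\spn(e_1,\ldots,e_p)$ has as its coordinates row $p+j$ of $y$.

Write $\partial[a,n]=\partial_{na'-an'}$. Say that a function is \emph{based on} a subspace $U$ if it is fixed by $\rho(Q)$ whenever $Q$ fixes $U$ pointwise. Such a function is annihilated by $\partial[a,n]$ when $a,n\perp U$. The function $H_0=H$ is based on $U_0$.

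We construct orthonormal vectors $n_1,\ldots,n_k\perp U_0$, with $n_j\perp r_{j+1},\ldots,r_k$, such that the functions $H_j=\partial[b_j,n_j]H_{j-1}$ satisfy
\begin{equation}\label{eq:step}
\|\pi_j\cdots\pi_kH_{j-1}\|\le\|\pi_{j+1}\cdots\pi_kH_j\| .
\end{equation}
Suppose that $n_1,\ldots,n_{j-1}$ have been chosen. Then $H_{j-1}$ is based on $U_{j-1}=U_0+\spn(n_1,\ldots,n_{j-1})$, and $G=\pi_{j+1}\cdots\pi_kH_{j-1}$ is based on $U=U_{j-1}+\spn(r_{j+1},\ldots,r_k)$. Since $\dim U\le p+k-1<d$, we can write $r_j=a+tn_j$, with $a\in U$ and a unit vector $n_j\perp U$.

We have $\rho(\sigma_{n_j})G=G$, and $\sigma_{r_j}\sigma_{n_j}$ is a rotation in the plane of $a$ and $n_j$ through an angle $2\theta$ with $|\sin\theta|=|a|$. By \eqref{eq:sine},
$$
\|\pi_jG\|\le\|\partial[a,n_j]G\| ;
$$
both sides are zero if $a=0$. The vectors $r_j$ and $n_j$, and hence $a$, are orthogonal to $r_{j+1},\ldots,r_k$ and to $n_1,\ldots,n_{j-1}$. Thus $\partial[a,n_j]$ commutes with $\pi_{j+1},\ldots,\pi_k$. Also $a-b_j$ and $n_j$ are orthogonal to $U_{j-1}$, so $\partial[a,n_j]H_{j-1}=H_j$. This proves \eqref{eq:step}.

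It follows that $\|\pi_1\cdots\pi_kH\|\le\|H_k\|$. If $Q$ fixes $U_0$ pointwise and maps each $n_j$ to $e_{p+j}$, then $\rho(Q)H_k=b(y)'\nabla H$, which completes the proof.
\end{proof}

We use the following classical facts \cite{weyl}, \cite[Section 2.2]{KS}. The irreducible representations of $O(d)$ are indexed by the Young diagrams $\kappa$ with at most $d$ boxes in the first two columns. The representation $\kappa$ occurs in the tensors of order $|\kappa|$, the number of boxes, so $-I_d$ acts on it as $(-1)^{|\kappa|}$. Its restriction to $O(d-1)$ contains exactly once each diagram $\gamma$ admissible for $O(d-1)$ such that $\kappa_1\ge\gamma_1\ge\kappa_2\ge\gamma_2\ge\cdots$.

\begin{lemma}\label{lem:odd}
If $0\ne h\in\cH_l$ and $l\ge k$, then $\Pi h_g\ne0$ for some $g$.
\end{lemma}

\begin{proof}
Let $\kappa$ be an irreducible constituent of the span of the $h_g$. Its functions are polynomials of degree $|\kappa|$ on $O(d)$, so they lie in $\cP_{|\kappa|}$, as in the proof of Proposition~\ref{prop:basic}. Hence $|\kappa|\ge k$. It suffices to show that, if $|\kappa|\ge k$ and $k\le d-1$, then $\kappa$ contains a nonzero vector that is odd under $k$ coordinate reflections.

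We use induction on $k$, the case $k=0$ being trivial. If the first two columns of $\kappa$ have fewer than $d$ boxes, remove one box from the last row. Otherwise, remove from the last row the largest possible odd number of boxes; this leaves $d-1$ or $d-2$ boxes in the first two columns. In both cases the resulting diagram $\gamma$ occurs in the restriction to $O(d-1)$, and $|\gamma|\ge k-1$. On this constituent, $\sigma_d$ acts as $(-1)^{|\kappa|-|\gamma|}=-1$. The induction hypothesis for $\gamma$ supplies the other $k-1$ reflections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:k}]
Put $L=\Lambda^{\otimes k}$, $\Sigma=\Sigma_k$ and $\omega(y)=\phi^{(k)}(\sum_j\lambda_jy_{jj})$. Apply \eqref{eq:parts} $k$ times. The $j$th differentiation moves only rows $i_j$ and $p+j$ of $R$, so it does not affect the factors produced earlier. As $\omega b$ is odd in each of the rows $p+1,\ldots,p+k$, we obtain
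\begin{equation}\label{eq:rod}
\nabla KH(g)=L\int\omega(y)\,b(y)\,(\Pi h_g)(y)\dd\eta(y).
\end{equation}

First let $h\in\cP_k$. Then $\Pi h_g=b'c(g)$ for some vector $c(g)$, and we claim that $c(g)=\nabla H(g)$. An entry of $\nabla H(g)$ is the mixed derivative $\partial_{t_1}\cdots\partial_{t_k}$ at zero of $h_g(y(t))$, where
$$
y(t)=e^{t_kX_{i_k,p+k}}\cdots e^{t_1X_{i_1,p+1}}x_0 .
$$
Reflecting row $p+j$ of $y(t)$ amounts to reversing $t_j$, so $h_g$ may be replaced here by $\Pi h_g$. The claim follows from
$$
b(y(t))=t_1\cdots t_k\,e_{i_1}\otimes\cdots\otimes e_{i_k}+O(|t|^{k+1}).
$$
This expansion also shows that the entries of $b$ are linearly independent, so $\Sigma$ is positive definite.

By \eqref{eq:rod}, $\nabla KH=L\Sigma\nabla H$ on $\cH_k$. The map $h\mapsto\nabla H$ is injective on $\cH_k$ by Lemma~\ref{lem:odd}. The map $h\mapsto\nabla H(I_d)$ is onto $\R^{p^k}$, because it sends $b'c\in\cH_k$ to $c$. Hence $K$ on $\cH_k$ and $L\Sigma$ have the same eigenvalues. In particular, $\mu_k$ is the largest eigenvalue of the positive definite matrix $M=\Sigma^{1/2}L\Sigma^{1/2}$.

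Now let $Kh=\mu h$, with $0\ne h\in\cH_l$ and $l>k$, and put $z=\Sigma^{1/2}\nabla H$. The entries of $\Sigma^{-1/2}b$ are orthonormal in $L^2(\omega\dd\eta)$. By \eqref{eq:rod}, the coefficients of $\Pi h_g$ with respect to them form the vector $\mu M^{-1}z(g)$. Bessel's inequality gives
$$
\mu^2|M^{-1}z(g)|^2\le\int\omega\,(\Pi h_g)^2\dd\eta .
$$
The inequality is strict whenever $\Pi h_g\ne0$, because $\Pi h_g\in\cH_l$ and the entries of $b$ lie in $\cH_k$. By Lemma~\ref{lem:odd}, this happens on a nonempty open set of $g$. Integrating over $g$ and applying Lemma~\ref{lem:refl},
$$
\frac{\mu^2}{\mu_k^2}\int|z|^2\dd g\le\mu^2\int|M^{-1}z|^2\dd g<\int(\nabla H)'\Sigma\,\nabla H\dd g=\int|z|^2\dd g .
$$
Hence $|\mu|<\mu_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:all}}

Put $F=2\Lambda$. Recall that $\int e^{\tr(A'y)}\dd\eta(y)=Z(A'A)$, where $Z(\Xi)={}_0F_1(\frac12d;\frac14\Xi)$ is an entire function of the symmetric matrix $\Xi$ \cite{herz}. Let $W$ be the symmetric matrix of commuting operators $W_{ij}=(1+\delta_{ij})\,\partial/\partial\Xi_{ij}$. The gradient of $f(A'A)$ with respect to $A$ is then $A\,(Wf)(A'A)$. Define the symmetric matrices
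$$
T_k=W^{\otimes k}Z,\qquad M_k=(F^{1/2})^{\otimes k}\,T_k(F^2)\,(F^{1/2})^{\otimes k}.
$$
The $T_k$ are tensor forms of the operator-valued Bessel functions of Gross and Kunze \cite{GK}. Let $y_1,y_2,y_3$ be the first three $p\times p$ blocks of $y$, and put $\zeta=(y_2+\mi y_3)/\sqrt2$.

\emph{Step 1: $\mu_k$ is the spectral radius of $M_k$.} Differentiating $Z(A'A)$ $k$ times and setting $A=xF$ gives, entry by entry,
$$
K(x^{\otimes k})\equiv x^{\otimes k}N_k\pmod{\cP_{k-1}},\qquad N_k=F^{\otimes k}T_k(F^2).
$$
The entries of $x^{\otimes k}$ span $\cP_k/\cP_{k-1}\simeq\cH_k$, so every eigenvalue of $K$ on $\cH_k$ is an eigenvalue of $N_k$.

Conversely, let $N_kv=\mu v$ with $v\ne0$. The entries of $\zeta^{\otimes k}v$ satisfy $Kh\equiv\mu h$ modulo $\cP_{k-1}$. One of them is nonzero, since $\zeta$ is invertible at some point of $V_{d,p}$. It has frequency $k$ under the rotations $\zeta\mapsto e^{\mi t}\zeta$, so it does not lie in the complexification of $\cP_{k-1}$. Thus $\mu$ is an eigenvalue on $\cH_k$. Finally, $N_k$ is similar to $M_k$.

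\emph{Step 2: a positive integral for $T_k$.} Let $A$ have first three blocks $A_1,A_2,A_3$, and zeros elsewhere. By Taylor's formula,
$$
Z(A'A)=\exp\big(\tfrac12\tr(A_2WA_2')+\tfrac12\tr(A_3WA_3')\big)Z(\Xi)\Big|_{\Xi=A_1'A_1}.
$$
If $W$ were a numerical covariance matrix, the exponential would be the moment generating function of matrices $y_2,y_3$ with independent $N(0,W)$ rows. For a polynomial $q(y_2,y_3)$, let $\widehat q(W)$ be its expectation under that law, which is a polynomial in $W$. Comparing coefficients of $A_2$ and $A_3$ yields
$$
\int e^{\tr(A_1'y_1)}q(y_2,y_3)\dd\eta(y)=(\widehat q(W)Z)(A_1'A_1).
$$

Under the Gaussian law, $\zeta=GW^{1/2}$, where $G$ has independent standard complex normal entries. The matrix $C=\E(G^*G)^{\otimes k}$ is positive definite. It commutes with $B^{\otimes k}$ for every unitary $B$, and hence, this being a polynomial identity, for every complex $B$. For $q=(\zeta^*\zeta)^{\otimes k}$ we therefore have $\widehat q(W)=CW^{\otimes k}$, and so
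\begin{equation}\label{eq:pos}
T_k(A_1'A_1)=\int e^{\tr(A_1'y_1)}\,C^{-1}(\zeta^*\zeta)^{\otimes k}\dd\eta(y).
\end{equation}

\emph{Step 3: comparison.} Put $\Gamma(y)=(F^{1/2})^{\otimes k}C^{-1}(\zeta^*\zeta)^{\otimes k}(F^{1/2})^{\otimes k}$. For almost every $y$, the matrix $\zeta$ is invertible. For such $y$, the matrix $\Gamma(y)$ is Hermitian positive definite. Moreover $y_2'y_2+y_3'y_3$ is positive definite, so $y_1$ has operator norm less than one.

Evaluating \eqref{eq:pos} and its gradient at $A_1=F$ gives
\begin{align*}
M_k&=\int e^{\tr(Fy_1)}\,\Gamma(y)\dd\eta(y),\\
(I\otimes F^{1/2})M_{k+1}(I\otimes F^{-1/2})&=\int e^{\tr(Fy_1)}\,\Gamma(y)\otimes y_1\dd\eta(y).
\end{align*}
Let $v$ be a unit eigenvector of the last matrix with eigenvalue $\mu_{k+1}$. Almost everywhere, $|v^*(\Gamma\otimes y_1)v|<v^*(\Gamma\otimes I_p)v$. Integration gives $\mu_{k+1}<v^*(M_k\otimes I_p)v\le\mu_k$. \qed

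\subsection{Proof of Proposition~\ref{prop:fail}}

The kernel is proportional to $e^{-\lambda|x-y|^2}$. On a compact submanifold of Euclidean space with Laplace--Beltrami operator $\Delta$, the normalized average of a smooth function $h$ against this kernel is $h(x)+(4\lambda)^{-1}\Delta h(x)+o(\lambda^{-1})$ \cite{BN}. Since $\cH_k$ is finite-dimensional and $K$-invariant, it is $\Delta$-invariant, and
$$
\mu_k/\mu_0=1-\gamma_k/(4\lambda)+o(\lambda^{-1}),
$$
where $\gamma_k$ is the least eigenvalue of $-\Delta$ on $\cH_k$.

The operator $K$, and hence $\Delta$, is scalar on $\cH_1$. From $\Delta|x|^2=0$ and $\dim V_{d,p}=dp-\frac12p(p+1)$, we find $\Delta x=-(d-\frac12(p+1))x$. The projection onto the tangent space at $x$ is $\xi\mapsto\xi-\frac12x(x'\xi+\xi'x)$. Hence the inner product of the gradients of $x_{ai}$ and $x_{bj}$ is
$$
\delta_{ab}\delta_{ij}-\tfrac12x_{aj}x_{bi}-\tfrac12\delta_{ij}(xx')_{ab}.
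$$
By the product rule,
$$
-\Delta(x^{\otimes k})\equiv x^{\otimes k}\Big[k\big(d-\tfrac12(p+1)\big)I+\sum_{s<t}(P_{st}+Q_{st})\Big]\pmod{\cP_{k-1}} .
$$
Here $P_{st}$ interchanges the tensor factors $s$ and $t$, and $Q_{st}$ acts on them as $\mathrm{vec}(I_p)\,\mathrm{vec}(I_p)'$. Since $P_{st}+I$ and $Q_{st}$ are positive semidefinite,
$$
\gamma_k\ge k\big(d-\tfrac12(p+1)\big)-\tfrac12k(k-1)=\tfrac12k(2d-p-k).
$$
On antisymmetric tensors, $P_{st}=-I$ and $Q_{st}=0$. For $k\le p$ these tensors give the $k\times k$ minors of $x$, which are nonzero elements of $\cH_k$. So equality holds. The remaining assertions follow from
$$
\gamma_k-\gamma_p=\tfrac12(p-k)\big(k-2(d-p)\big),
$$
with $k=p-1$ for the last one. \qed

\end{document}
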